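# The Gradient Complexity of the Maximum Independent Set Problem on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable solvers for the Maximum Independent Set (MIS) problem, such as pCQO-MIS, see a graph only through products with its adjacency matrix, and they rely on many warm-started runs. We determine what this access can achieve on the random graph $G(n,d/n)$ when $d$ is large and $d/n$ is small, including the case of constant $d$. We count an exact gradient evaluation at a $b$-bit fixed-point vector as $b$ queries, and allow unlimited computation between queries.

For $0\le c<1$, we prove that $d^c\ln n$ queries cannot reliably beat the greedy size $n\ln d/d$ by a factor $1+c+\varepsilon$, while $d^{c+\varepsilon}\ln n$ queries and exhaustive search reach the factor $1+c-\varepsilon$. For $\kappa\ge1+c$, the best probability of reaching the factor $\kappa$ with $d^{c+o(1)}\ln n$ queries is
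$$\exp\Big(-\big((\kappa-1)^2-c^2+o(1)\big)\,\frac{n\ln^2 d}{2d}\Big).$$
The impossibility bound assumes neither locality nor stability. It also survives adaptive restarts around independent sets with Gaussian noise of fixed variance. Consequently, at large constant $d$, pCQO-MIS with runs within this budget and velocity reset between runs needs exponentially many initializations to reach any fixed factor $\kappa>1+c$.

## 1. Introduction

In a sparse random graph with large average degree $d$, the greedy algorithm finds an independent set of size about $n\ln d/d$ (Grimmett & McDiarmid, 1975). The optimum is twice as large (Frieze, 1990). Whether an efficient algorithm can improve on greedy by a constant factor is a question that goes back to Karp (1976).

Differentiable solvers are recent candidates. The pCQO-MIS method of Alkhouri et al. (2025) minimizes a clique-informed quadratic function by projected momentum descent. It runs many initializations in parallel and centers each new batch at the best set found in the previous one. Its authors prove that, for suitable penalties, local minimizers are maximal independent sets, and they report strong results on random graphs. Their theory does not say how large the returned set is. Experimental comparisons of learned and differentiable solvers with classical heuristics have often favored the latter (Angelini & Ricci-Tersenghi, 2023; Wu et al., 2025).

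The known barriers at the greedy size concern local, low-degree and online algorithms (Rahman & Virág, 2017; Wein, 2022; Gamarnik et al., 2025). A gradient solver need not belong to these classes. After about $\ln n/\ln d$ steps, a typical coordinate can depend on most of the graph. The solver also makes global, discontinuous decisions, and it restarts adaptively for as long as time permits.

We use a different feature of pCQO-MIS: its gradient, its degree-based initialization and its maximality check are all products with the adjacency matrix. We bound every method that makes few such products at bounded precision. Throughout, $d$ is large and $d/n$ is small. Our contributions are as follows:

1. **A tight trade-off.** Beating greedy by a factor $1+c$, for $0<c<1$, takes $d^{c\pm o(1)}\ln n$ binary queries. At constant $d$, the lower bound covers numbers of iterations far above the typical distance in the graph.

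2. **The exact success exponent.** Beyond that threshold, we determine the best success probability to first order in the exponent.

3. **A lower bound for warm restarts.** Gaussian restarts of fixed variance do not improve this exponent, even when they are centered at a maximum independent set. For pCQO-MIS with runs within the query budget, this is an unconditional running-time bound that is exponential in $n$ at constant $d$.

4. **A simulation technique.** With $\ln n$ queries, a method can learn something about every edge, so the unread part of the graph is no longer uniformly random. We show how to replace such a method, with a negligible loss in the exponent, by one that exposes the edges at a small set of vertices.

## 2. Preliminaries

**Notations:** The graph $G=(V,E)$ on $V=[n]$ contains each pair independently with probability $p=d/n$. Its adjacency matrix is $\mathbf A_G$, its complement is $G'$, and $\mathbf 1_X$ is the indicator vector of $X\subseteq V$. We write
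$$L=\ln d,\qquad \ell=\frac Lp,\qquad \Lambda=L\ell=\frac{n\ln^2d}{d},\qquad \mathcal E(\kappa,c)=\frac{(\kappa-1)^2-c^2}{2}.$$
Thus $\ell$ is the greedy size.

Asymptotic notation refers to any sequence with $d\to\infty$ and $p\to0$. A statement proved along all such sequences holds uniformly for $C\le d\le n/C$ once $C$ is large, and hence for large constant $d$. We use $\ln n=o(\Lambda)$ throughout. We also use that, for fixed $a>0$ and $a\ell\le s\le n$,
$$\#\{X\subseteq V:|X|\le s\}\le(en/s)^s\le e^{sL}.\tag{1}$$

**Problem Statement:** We ask how large an independent set can be found with a given number of queries of the following kind.

**Definition 1** (Query algorithm). A *query* is a set $Y\subseteq V$, and its answer is the vector $\mathbf A_G\mathbf 1_Y$. A *$B$-query algorithm* makes at most $B$ adaptive queries and outputs a vertex set. It may use arbitrary randomness and unlimited computation.

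Appendix B discusses earlier work and the origins of our tools.

## 3. The Cost of Beating Greedy

We first express gradient methods as query algorithms, then state the main results, and then describe the proof. Complete proofs are in Appendix A.

### 3.1 Query Reformulation

The objective of Alkhouri et al. (2025) is
$$f(\mathbf x)=-\mathbf 1_V^T\mathbf x+\tfrac\gamma2\mathbf x^T\mathbf A_G\mathbf x-\tfrac{\gamma'}2\mathbf x^T\mathbf A_{G'}\mathbf x,\qquad \mathbf x\in[0,1]^n,$$
and its gradient is
$$\nabla f(\mathbf x)=(\gamma+\gamma')\mathbf A_G\mathbf x+\gamma'\mathbf x-(1+\gamma'\mathbf 1_V^T\mathbf x)\mathbf 1_V.\tag{2}$$
Only $\mathbf A_G\mathbf x$ depends on the graph. A $b$-bit fixed-point vector is a linear combination of $b$ indicator vectors, so $b$ queries give (2) exactly.

Hence $T$ such gradient evaluations form a $Tb$-query algorithm, whatever the penalties, step sizes, momentum or rounding rule. Likewise, a message-passing layer that sums $b$-bit fixed-point features over neighbors costs $b$ queries per feature.

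### 3.2 Main Results

**Theorem 1** (Lower bound). *Fix $c\in[0,1)$, $\kappa\ge1+c$ and $\varepsilon>0$. There is a constant $C$ such that, whenever $C\le d\le n/C$, every algorithm with at most $d^c\ln n$ queries outputs an independent set of size at least $\kappa\ell$ with probability at most*
$$\exp\big(-(\mathcal E(\kappa,c)-\varepsilon)\Lambda\big).$$

*Proof Sketch:* We stop the algorithm when $\ell$ vertices of its eventual output have been confined to a set of size $d^{c+o(1)}\ell$. There are about $e^{c^2\Lambda/2}$ candidates for the output at that moment. The pairs among the other $(\kappa-1)\ell$ vertices are still essentially unseen, and they are all non-edges with probability about $e^{-(\kappa-1)^2\Lambda/2}$.

**Theorem 2** (Matching algorithm). *Fix $c\in[0,1)$, $\kappa\ge1+c$ and $\varepsilon>0$. There is a constant $C$ such that, whenever $C\le d\le n/C$, some algorithm with at most $d^{c+\varepsilon}\ln n$ queries outputs an independent set whose size is*

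1. *at least $(1+c-\varepsilon)\ell$ with probability at least $1-\varepsilon$, and*
2. *at least $\kappa\ell$ with probability at least $\exp(-(\mathcal E(\kappa,c)+\varepsilon)\Lambda)$.*

*Proof Sketch:* We run greedy until about $d^c\ell$ candidates remain, read the subgraph they induce, and solve it exactly.

**Remark 1.** For $c>0$, the last step of this algorithm is an exhaustive search. Theorem 2 shows that Theorem 1 is tight as a query bound. It does not give a polynomial-time improvement on greedy.

**Remark 2.** The whole graph can be read with $d^{1+o(1)}\ln n$ queries, by the method of Appendix A.6. Letting $c$ approach $1$ in Theorem 1 shows that a nearly maximum independent set costs almost as much.

### 3.3 Proof Strategy

Theorem 1 is trivial for $\kappa=1+c$, so let $\kappa>1+c$. Put $k=\lceil\kappa\ell\rceil$, $j=\lceil\ell\rceil$ and $r=k-j$. Fix $\beta\in(0,1/100)$ with $\kappa\sqrt\beta<(\kappa-1)/2$, and define the constants
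$$\eta=\frac\beta{100},\quad Q=\Big\lceil\frac1\beta\Big\rceil,\quad J=\Big\lceil\frac{10}{\beta^{3/2}}\Big\rceil,\quad\delta=\frac\beta{QJ},\quad\theta=\frac{\beta\delta}8,\quad\tau=\frac{\eta^2\theta\sqrt\beta}{2Q}.$$
Also put $q=p/Q$ and $u=d^cL^2\ell$. The constants in $O(\beta)$ and $O(\beta\Lambda)$ depend only on $\kappa$. Other implied constants may depend on $\beta$.

#### 3.3.1 Splitting the Graph Among Players

Partition the vertex pairs into classes $P_1,\dots,P_Q$, and let $P_i[X]$ be the set of pairs of $P_i$ inside $X$. We choose the partition so that
$$|P_i[X]|=(1\pm\eta)\frac{|X|^2}{2Q}\qquad\text{for all $i$ and all }|X|\ge\eta\ell.\tag{3}$$
A random partition works by (1) and the Chernoff bound, since $\ell\gg L$.

Player $i$ holds $G_i=E\cap P_i$ and can make two kinds of public *announcement*:

- a **count**, which is the vector $\mathbf A_{G_i}\mathbf 1_Y$;
- an **exposure**, which lists all edges of $G_i$ that meet a set $K$.

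The sets $Y$ and $K$ are determined by the public history. Let $U_i$ be the union of the sets that player $i$ has exposed so far.

One query is simulated by $Q$ counts. Given the history, the inputs $G_i$ remain independent. Their conditional laws $\mu_i$ change only when player $i$ speaks.

#### 3.3.2 Restoring a Product Bound

For each player we keep public weights $\nu_e\in[0,1)$, $e\in P_i$, initially equal to $p$. For $y\in[0,\infty)^{P_i}$, define
$$y^{G_i}=\prod_{e\in G_i}y_e,\qquad \varphi(t)=t\max(1,t)^\eta,\qquad Z_\nu(y)=\prod_{e\in P_i}\big(1-\nu_e+\nu_e\varphi(y_e)\big).$$
Every announcement is followed by a **restoration** of the speaker. This is a device of the analysis and is not charged to the algorithm.

1. Choose $y$ maximizing $\mathbb E_{\mu_i}[y^{G_i}]/Z_\nu(y)$.
2. Using a fresh coin, the player says "yes" with probability $y^{G_i}/M$, where $M=\prod_e\max(1,y_e)$. Otherwise it says "no". Update $\mu_i$ accordingly.
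3. After "no", return to step 1. After "yes", multiply the odds $\nu_e/(1-\nu_e)$ by $\varphi(y_e)$ for every $e$, and stop.

**Lemma 1.** *A restoration is well defined and ends almost surely. Initially and after each restoration, every $D\subseteq P_i$ and $e\in P_i$ satisfy*
$$\mu_i(G_i\cap D=\emptyset)\le\prod_{e'\in D}(1-\nu_{e'}),\qquad \mu_i(e\in G_i)\le(1+\eta)\nu_e.\tag{4}$$

*Proof Sketch:* A violation after "yes" could be multiplied into $y$, contradicting its maximality.

Call a pair *heavy* if $\nu_e>\tau$, and *light* otherwise. Let $\Phi_i$ be the symmetric matrix with entry $\nu_e$ on the light pairs of $P_i$ and zero elsewhere. Write $\Phi_i(X)$ for the sum of its entries over the unordered pairs inside $X$.

**Lemma 2.** *Consider any protocol with a fixed order of announcements, in which each player makes at most $2d^c\ln n$ of them. With probability $1-e^{-\omega(\Lambda)}$, uniformly over protocols, the following holds after every restoration of every player $i$:*
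$$2\Phi_i(X)\ge(1-4\eta)\,q|X|^2\qquad\text{for all }X\subseteq V\setminus U_i\text{ with }|X|\ge u.\tag{5}$$

*Proof Sketch:* Making one edge heavy costs about $\ln(1/p)$ units of information. A count supplies only $O(L|X|)$ units about the edges inside $X$, and restoration amplifies this by a constant factor. Thus most edges inside $X$ stay light.

#### 3.3.3 Containers for Deficient Sets

Call $R\subseteq V\setminus U_i$ *deficient for player $i$* if $|R|\le k$ and
$$2\Phi_i(R)<q\big(|R|^2-\beta k^2\big).$$
A set that is not deficient is, up to a small loss, no more likely to be independent in $G_i$ than it was at the start. The next lemma shows that part of any deficient set can be located cheaply.

**Lemma 3.** *Suppose that (5) holds. There are sets $K(Z,s)\subseteq V\setminus U_i$ of size at most $u$, determined by $\Phi_i$, $U_i$, a vertex set $Z$ and an integer $s$, with the following property. For each deficient $R$, there is a $Z$ with $|Z|\le\delta k$ and*
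$$|R\cap K(Z,|R|)|>k/J.$$

*Proof Sketch:* A small sample $Z$ of $R$ approximates $\Phi_i\mathbf 1_R$. Many nearly disjoint deficient sets with the same sample would have a union that violates (5).

#### 3.3.4 Counting the Candidates

Let $G^\circ$ be an independent copy of $G$. Given $U_1,\dots,U_Q$, the *hybrid graph* $H$ agrees with $G$ on the pairs of $P_i$ that meet $U_i$, for each $i$. It agrees with $G^\circ$ on all other pairs.

Let $\mathsf N$ be the number of pairs $(F,W)$ of disjoint vertex sets such that $|F|=j$, $|W|=r$, $F\subseteq\bigcup_iU_i$, and $H$ has no edge inside $F$ or between $F$ and $W$.

**Lemma 4.** *With probability $1-e^{-\omega(\Lambda)}$, simultaneously for all $U_1,\dots,U_Q$ of size at most $Ju$,*
$$\mathsf N\le\exp\big((c^2/2+O(\beta))\Lambda\big).$$

*Proof Sketch:* The Kleitman–Winston method counts the sets $F$. Each of them has too few non-neighbors to leave much choice for $W$.

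## 4. Consequences for Warm Restarts

A solver that restarts many times makes enough queries to read the whole graph, so Theorem 1 cannot be applied to its entire execution. We instead use the noise that separates one run from the next.

**Definition 2** (Restart scheme). Fix $\sigma>0$ and a list of *programs*. Each program is a query algorithm with an additional input $\mathbf x\in\mathbb R^n$. For each *run*, a restart scheme selects a program and an independent set $I$ of $G$, possibly empty. This selection may depend on $G$ and on all earlier runs in any way. The scheme then executes the program on a fresh sample $\mathbf x\sim\mathcal N(\mathbf 1_I,\sigma^2\mathbf I)$.

**Theorem 3.** *Fix $c\in[0,1)$, $\kappa>1+c$, $\sigma>0$ and $0<\varepsilon<\min(1,\mathcal E(\kappa,c))$. There is a constant $C$ such that the following holds for $C\le d\le n/C$. Suppose that a restart scheme has at most $e^{\varepsilon\Lambda/8}$ programs, each making at most $d^c\ln n$ queries. With probability at least $1-3e^{-\varepsilon\Lambda/4}$, none of its first*
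$$\exp\big((\mathcal E(\kappa,c)-\varepsilon)\Lambda\big)$$
*runs returns an independent set of size at least $\kappa\ell$.*

*Proof Sketch:* Moving the Gaussian mean from $\mathbf 0$ to $\mathbf 1_I$ costs $O(|I|/\sigma^2)=o(\Lambda)$ in Rényi divergence. This is too little to change the exponent of Theorem 1.

**Corollary 1.** *Run pCQO-MIS with exploration variance $\sigma^2$, with $T$ iterations per initialization, and with the velocity reset as in line 3 of its Algorithm 1. Suppose that gradients are evaluated exactly at $b$-bit fixed-point vectors and that $(T+2)b\le d^c\ln n$. Then, for any fixed choice of its other hyper-parameters, Theorem 3 applies to the total number of initializations over all batches.*

*Proof.* A run needs $Tb$ queries for its gradients, one for the degrees and one for the maximality check. Two programs suffice. The first batch takes $I=\emptyset$ and adds the degree-based mean to its input. Later batches take $I$ to be the set around which they restart. ∎

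**Remark 3.** At large constant $d$, the bound is $e^{\Omega(n)}$ runs. It also covers adaptive tuning over a grid of up to $\frac12e^{\varepsilon\Lambda/8}$ settings of the other hyper-parameters. In particular, no choice of the clique parameter $\gamma'$ changes the conclusion.

**Remark 4.** The text of Alkhouri et al. (2025) also describes carrying the velocity from one batch to the next. Corollary 1 does not cover that variant, nor round-off inside the sums $\mathbf A_G\mathbf x$. Our constants are large, so the results do not contradict good performance at benchmark sizes.

## 5. Conclusion

On random graphs with large $d$ and small $d/n$, we determined the number of bounded-precision gradient queries needed to beat greedy by a given factor, up to a factor $d^{o(1)}$. We also found the optimal success exponent and showed that Gaussian warm restarts of fixed variance cannot improve it. Within this model, a constant-factor gain over greedy requires $d^{\Omega(1)}\ln n$ queries per run or $e^{\Omega(\Lambda)}$ runs. Runs long enough to read the graph, and restarts with much smaller noise, remain open.

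## References

- Alkhouri, I. R., Le Denmat, C., Li, Y., Yu, C., Liu, J., Wang, R., and Velasquez, A. Differentiable quadratic optimization for the maximum independent set problem. *ICML*, 2025. arXiv:2406.19532.
- Alweiss, R., Ben Hamida, C., He, X., and Moreira, A. On the subgraph query problem. *Combin. Probab. Comput.*, 2021.
- Angelini, M. C. and Ricci-Tersenghi, F. Modern graph neural networks do worse than classical greedy algorithms in solving combinatorial optimization problems like maximum independent set. *Nat. Mach. Intell.*, 2023.
- Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
- Austin, T. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 2019.
- Becker, F., Matamala, M., Nisse, N., Rapaport, I., Suchan, K., and Todinca, I. Adding a referee to an interconnection network: What can(not) be computed in one round. *IPDPS*, 2011.
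- Csóka, E. and Pongrácz, A. Finding cliques and dense subgraphs using edge queries. arXiv:2310.06826, 2023.
- Eldan, R. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.
- Feige, U., Gamarnik, D., Neeman, J., Rácz, M. Z., and Tetali, P. Finding cliques using few probes. *Random Struct. Algorithms*, 2020.
- Frieze, A. On the independence number of random graphs. *Discrete Math.*, 1990.
- Gamarnik, D. Barriers for the performance of graph neural networks (GNN) in discrete random structures. *PNAS*, 2023.
- Gamarnik, D., Kızıldağ, E. C., and Warnke, L. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.
- Gamarnik, D. and Sudan, M. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.
- Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. *FOCS*, 2017.
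- Grimmett, G. R. and McDiarmid, C. J. H. On colouring random graphs. *Math. Proc. Cambridge Philos. Soc.*, 1975.
- Huang, B. and Sellke, M. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.
- Jerrum, M. Large cliques elude the Metropolis process. *Random Struct. Algorithms*, 1992.
- Karp, R. M. The probabilistic analysis of some combinatorial search algorithms. In *Algorithms and Complexity: New Directions and Recent Results*, 1976.
- Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- Rahman, M. and Virág, B. Local algorithms for independent sets are half-optimal. *Ann. Probab.*, 2017.
- Rashtchian, C., Woodruff, D. P., Ye, P., and Zhu, H. Average-case communication complexity of statistical problems. arXiv:2107.01335, 2021.
- Umar, A. H., Barbier, J., Jonckheere, M., and Sáenz, M. On the slow convergence to trivial solutions of algorithms for hard optimization problems. arXiv:2608.18910, 2026.
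- Wein, A. S. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.*, 2022.
- Wu, Y., Zhao, H., and Arora, S. Unrealized expectations: Comparing AI methods vs classical algorithms for maximum independent set. Preprint, 2025.

---

# Appendix

Appendix A contains the proofs, and Appendix B reviews related work.

## A. Proofs

### A.1 Proof of Lemma 1

We write $G,\mu$ for $G_i,\mu_i$. A weight $\nu_e$ becomes zero only after a "yes" with $y_e=0$, and from then on $\mu(e\in G)=0$. Such coordinates affect neither $\mathbb E_\mu y^G$ nor $Z_\nu(y)$, so we fix $y_e=1$ on them.

The ratio $\mathbb E_\mu y^G/Z_\nu(y)$ is continuous, equals $1$ at $y\equiv1$, and is at most
$$\prod_{e:\,\nu_e>0}\frac{\max(1,y_e)}{1-\nu_e+\nu_e\varphi(y_e)}.$$
Each factor is bounded and tends to zero as $y_e\to\infty$. Hence maximizers exist and lie in a compact set that depends only on $\nu$.

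Given the history, each question receives "yes" with probability
$$\frac{\mathbb E_\mu y^G}{M}\ge\frac{Z_\nu(y)}M\ge\frac1M\prod_e(1-\nu_e).$$
This is bounded away from zero throughout the restoration, which therefore ends almost surely. All weights stay below $1$.

Let $\mu,\nu$ be the state just before the "yes", and $\mu^+,\nu^+$ the state just after it. Then $\mu^+$ is proportional to $y^G\mu$. By the maximality of $y$ and the inequality $\varphi(st)\le\varphi(s)\varphi(t)$, every $z\in[0,\infty)^{P_i}$ satisfies
$$\mathbb E_{\mu^+}z^G=\frac{\mathbb E_\mu(yz)^G}{\mathbb E_\mu y^G}\le\frac{Z_\nu(yz)}{Z_\nu(y)}\le\prod_e\frac{1-\nu_e+\nu_e\varphi(y_e)\varphi(z_e)}{1-\nu_e+\nu_e\varphi(y_e)}=Z_{\nu^+}(z).$$
Taking $z=0$ on $D$ and $z=1$ elsewhere gives the first inequality of (4). Taking $z_e=1+t$, with all other coordinates equal to $1$, and letting $t\downarrow0$ gives the second. Both inequalities are immediate for the initial product measure. ∎

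### A.2 Proof of Lemma 2

Fix a player $i$ and a set $X$ with $|X|\ge u$. Put $x=2L|X|$, and let $m\le2d^c\ln n$ be the number of announcements of this player. Split $G_i$ into $G^{\rm in}=G_i\cap P_i[X]$ and $G^{\rm out}=G_i\setminus P_i[X]$.

Since $p|X|\ge L^3$, (3) and the Chernoff bound give
$$(1-\tfrac32\eta)\,q|X|^2/2\le|G^{\rm in}|\le d^2|X|\tag{6}$$
except with probability $e^{-x}$.

Let $\nu(G^{\rm in})$ be the probability of the actual configuration $G^{\rm in}$ when the pairs of $P_i[X]$ are independent with probabilities $\nu_e$. We track
$$\Psi=\ln\frac{\nu(G^{\rm in})}{\mu_i(G^{\rm in}\mid G^{\rm out})}.$$
Initially $\Psi=0$. After any restoration, the conditional expectation of $e^\Psi$ given the history and $G^{\rm out}$ is at most $1$. Hence $\Psi\le x$ at that time, except with probability $e^{-x}$.

We now bound each change of $\Psi$ from below, for as long as $X\cap U_i=\emptyset$.

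*An exposure* is a function of $G^{\rm out}$ and the history, so it leaves $\Psi$ unchanged.

*A count* changes $\Psi$ by the logarithm of its conditional probability, given $G^{\rm out}$ and the history. Under this conditioning, the count is determined by a nonnegative integer vector on $X$ with sum at most $2|G^{\rm in}|$. On the event (6), this vector lies in a fixed set of size at most $(e(1+2d^2))^{|X|}\le e^{3L|X|}$. Thus $\Psi$ falls by at most $3L|X|+x$, outside a further event of probability $e^{-x}$.

*The "no" answers* of a restoration are treated together. Let $N$ be the index of its "yes". Let $\bar F(t)$ be the conditional probability that $N\ge t$, given $G^{\rm out}$ and the history at the start of the restoration. By Bayes' rule, the "no" answers multiply $\mu_i(G^{\rm in}\mid G^{\rm out})$ by at most $1/\bar F(N)$. Since $\mathbb P(\bar F(N)\le e^{-x})\le e^{-x}$, they lower $\Psi$ by at most $x$, except with probability $e^{-x}$.

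*The "yes" answer* is where maximality is used. Let $\mu,\nu$ be the state just before it. Factor $Z_\nu(y)=Z^{\rm in}Z^{\rm out}$ over the inside and outside pairs, and put $a=\mathbb E_\mu[y^{G^{\rm in}}\mid G^{\rm out}]$. The answer multiplies the denominator of $e^\Psi$ by $y^{G^{\rm in}}/a$. It multiplies the numerator by $\prod_{e\in G^{\rm in}}\varphi(y_e)/Z^{\rm in}$. So $\Psi$ changes by
$$\eta\sum_{e\in G^{\rm in}}\ln^+y_e+\ln\frac a{Z^{\rm in}},$$
where $\ln^+t=\ln\max(1,t)$. Under the posterior $\mu^+$ after the answer,
$$\mathbb E_{\mu^+}\Big[\frac{Z^{\rm in}}a\Big]\le Z^{\rm in}\,\frac{\mathbb E_\mu y^{G^{\rm out}}}{\mathbb E_\mu y^{G_i}}\le Z^{\rm in}\,\frac{Z^{\rm out}}{Z_\nu(y)}=1.$$
The second inequality compares the maximizer $y$ with the vector obtained by resetting its inside coordinates to $1$. Hence $\ln(a/Z^{\rm in})\ge-x$, except with probability $e^{-x}$.

Summing these bounds, outside an event of probability $(4m+1)e^{-x}$ we have, after every restoration at which $X\cap U_i=\emptyset$,
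$$\eta\sum_{\text{``yes'' so far}}\ \sum_{e\in G^{\rm in}}\ln^+y_e\le x+m(3L|X|+3x)\le11mL|X|.\tag{7}$$

The odds of a heavy pair have grown by a factor of at least $\tau/p$. Since $\varphi(t)\le e^{2\ln^+t}$, each heavy edge contributes at least $\frac12\ln(\tau/p)$ to the double sum. Also $\ln n=L+\ln(1/p)=O(L\ln(\tau/p))$. The number of heavy edges in $G^{\rm in}$ is therefore at most
$$\frac{22mL|X|}{\eta\ln(\tau/p)}=O(d^cL^2|X|)=o(q|X|^2),$$
because $p|X|\ge d^cL^3$. By (6), $G^{\rm in}$ has at least $(1-2\eta)q|X|^2/2$ light edges.

By (1) and $Lu=\omega(\Lambda)$, this conclusion holds for all eligible $X$, all players and all restorations, except with probability $e^{-\omega(\Lambda)}$.

Now fix one restoration. By Markov's inequality, except with probability $e^{-\omega(\Lambda)}$, the history at its end gives conditional probability at least $1-\eta$ to this conclusion for all eligible $X$. For such a history, the second inequality of (4) yields
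$$(1+\eta)\Phi_i(X)\ge\mathbb E_{\mu_i}\big[\#\text{ light edges inside }X\big]\ge(1-\eta)(1-2\eta)\,q|X|^2/2.$$
This implies (5). A union bound over the $e^{o(\Lambda)}$ restorations completes the proof. ∎

### A.3 Proof of Lemma 3

Let $V'=V\setminus U_i$, and let $\Phi$ be the restriction of $\Phi_i$ to $V'$. Write $\langle R,R'\rangle=\mathbf 1_R^T\Phi\mathbf 1_{R'}$.

For $Z\subseteq V'$, put $h=\Phi\mathbf 1_Z/\theta$. Let $\mathcal C(Z,s)$ be the family of $s$-sets $R\subseteq V'$ that satisfy
$$\sum_{v\in R}h_v\le(1-\beta/2)qs^2\tag{8}$$
and
$$\sum_{v\in V'}\big((1-\eta)(\Phi\mathbf 1_R)_v-h_v-\eta qs\big)_+\le\eta qs^2.\tag{9}$$

*Every deficient set belongs to such a family.* Let $R$ be deficient and $s=|R|$. Then $s>\sqrt\beta\,k$ and $\langle R,R\rangle<(1-\beta)qs^2$. Include each vertex of $R$ in $Z$ independently with probability $\theta$.

By Markov's inequality, $|Z|>\delta k$ has probability at most $\beta/8$. Similarly, (8) fails with probability at most $(1-\beta)/(1-\beta/2)\le1-\beta/2$.

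For (9), put $t=\eta\theta/\tau$, which is at least $1$. The entries of $\Phi$ are at most $\tau$, so
$$\ln\mathbb E\,e^{-th_v}\le\theta\sum_{w\in R}\big(e^{-t\Phi_{vw}/\theta}-1\big)\le-t(1-\eta)(\Phi\mathbf 1_R)_v.$$
Each summand of (9) thus has expectation at most $e^{-t\eta qs}/t$. This is at most $d^{-2}$, because $t\eta qs\ge2pk\ge2L$. The sum has expectation at most $n/d^2=o(\Lambda)$, while $\eta qs^2=\Omega(\Lambda)$. So (9) fails with probability $o(1)$.

The three failure probabilities sum to less than $1$. Hence $R\in\mathcal C(Z,s)$ for some $Z$ with $|Z|\le\delta k$.

*Each family has a small container.* For $R,R'\in\mathcal C(Z,s)$, apply (9) to $R$ and (8) to $R'$. This gives
$$(1-\eta)\langle R,R'\rangle\le(1-\beta/2+2\eta)qs^2.\tag{10}$$
Choose members of the family one at a time, in a fixed order and for as long as possible, requiring each to have at least $(1-\beta/10)s$ vertices outside the earlier ones. Let $K(Z,s)$ be their union, and let $g$ be their number.

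If $|K(Z,s)|\ge u$, then (5) and (10) give
$$(1-4\eta)(1-\beta/10)^2g^2qs^2\le\langle K,K\rangle\le\frac{1-\beta/2+2\eta}{1-\eta}\,g^2qs^2.$$
Since $\eta=\beta/100$, this would imply $1-0.25\beta\le1-0.48\beta$, which is false. So $|K(Z,s)|<u$.

By the stopping rule, every member of the family has more than $\beta s/10$ vertices in $K(Z,s)$. For a deficient member, this exceeds $\beta^{3/2}k/10\ge k/J$. ∎

### A.4 Proof of Lemma 4

The graph $H[Y]$ depends on $U_1,\dots,U_Q$ only through their intersections with $Y$. These have $2^{Q|Y|}$ possible patterns. For each fixed pattern, $H[Y]$ has the law of $G(|Y|,p)$.

We claim that, with probability $1-e^{-\omega(\Lambda)}$, every hybrid graph has the following two properties:

(a) Every set $X$ with $|X|\ge\Lambda$ spans at least $(1-\beta)p|X|^2/2$ edges.

(b) Every $j$-set $F$ has fewer than $\lceil\Lambda\rceil$ common non-neighbors outside $F$.

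For (a), one set and one pattern fail with probability $e^{-\Omega(p|X|^2)}\le e^{-\Omega(L^2|X|)}$. There are at most $e^{L|X|}2^{Q|X|}$ choices of each size, so the union bound applies.

For (b), put $x=\lceil\Lambda\rceil$. There are at most $e^{2x}$ sets $F$, at most $(ed/L^2)^x$ sets $X$ of size $x$, and at most $4^{Qx}$ patterns on $F\cup X$. The probability of no edge between disjoint $F$ and $X$ is at most $e^{-pjx}\le d^{-x}$. The total is at most $(e^34^Q/L^2)^x=e^{-\omega(\Lambda)}$.

Assume (a) and (b). By (b), each $F$ allows at most $(eL)^{O(\ell)}=e^{o(\Lambda)}$ sets $W$. It remains to count the independent $j$-sets $F$ inside $U=\bigcup_iU_i$.

Start with the candidate set $U$. While it has at least $\Lambda$ vertices, take a vertex of maximum degree in the subgraph it induces, breaking ties by index. If this vertex is outside $F$, delete it. Otherwise record it, and delete it together with its neighbors. By (a), each record shrinks the candidate set by a factor of at most $e^{-(1-\beta)p}$.

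Group consecutive records into blocks of $w=\lceil1/p\rceil$, with the last block possibly shorter. The blocks, given as unordered sets, suffice to replay the procedure. Once the earlier blocks are known, block $g=0,1,\dots$ lies in a known set of size at most $|U|e^{-(1-\beta)g}$.

Since $|U|/w\le QJd^cL^3$, block $g$ has at most
$$\exp\Big(w\big[(c+o(1))L-(1-\beta)g\big]\Big)$$
possibilities. A nonempty block has $g\le(c+o(1))L/(1-\beta)$. Multiplying over the blocks gives at most
$$\exp\Big(\Big(\frac{c^2}{2(1-\beta)}+o(1)\Big)\Lambda\Big)$$
possibilities for the records. The rest of $F$ lies in the final candidate set, which has fewer than $\Lambda$ vertices. It therefore has $e^{o(\Lambda)}$ possibilities. ∎

### A.5 Proof of Theorem 1

Fix the randomness of the algorithm. We may assume that it makes exactly $B=\lfloor d^c\ln n\rfloor$ queries and outputs a set $S$ of size exactly $k$. Append the query $S$. The players simulate these queries by $Q(B+1)$ counts, in a fixed order.

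**Step 1: Protocols with advice.** An *advice string* gives each player an ordered list of at most $J$ triples $(t,Z,s)$. Here $t$ is the index of one of that player's counts, $|Z|\le\delta k$, and $s\le k$.

After count $t$ and its restoration, the speaker processes its triples with index $t$ in order. For each one, it exposes the set $K(Z,s)$ of Lemma 3, computed from its current state, and is then restored. We use the empty set if (5) fails or if $Z$ meets $U_i$. The moment after these steps is *checkpoint $t$*.

By (1), the number of advice strings is at most
$$\exp\big(QJ\delta kL+o(\Lambda)\big)=e^{O(\beta\Lambda)}.$$
Each string defines a protocol covered by Lemma 2, in which $|U_i|\le Ju$. Run all these protocols on the same graph with the same coins. Except with probability $e^{-\omega(\Lambda)}$, condition (5) holds after every restoration in all of them. The queries and the output $S$ do not depend on the advice.

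**Step 2: Choosing the advice.** Suppose that (5) always holds and that $S$ is independent. We build an advice string along the execution.

After a count of player $i$, and while $S\setminus U_i$ is deficient for that player, add a triple supplied by Lemma 3. Each triple moves more than $k/J$ vertices of $S$ into $U_i$, so no player needs more than $J$ triples. Initially $S$ is not deficient for any player, by (3). A player's state changes only when it speaks. Hence, at every checkpoint, $S\setminus U_i$ is not deficient for any $i$.

At the last checkpoint, the history certifies that $S$ is independent. By (4), all weights inside $S$ are then zero. Non-deficiency gives $|S\setminus U_1|\le\sqrt\beta\,k\le r$.

So there is a first checkpoint $t\ge1$ at which $U=\bigcup_iU_i$ contains at least $j$ vertices of $S$. Choose a $j$-set $F\subseteq S\cap U$ that includes all vertices of $S$ that were in $U$ at the previous checkpoint. Put $W=S\setminus F$.

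At checkpoint $t$, the disjoint sets $F$ and $W$ have the following properties:

- $|F|=j$, $|W|=r$, and $F\subseteq U$.
- $W\cap U_i=\emptyset$ for every player except possibly the speaker of count $t$.
- $(F\cup W)\setminus U_i$ is not deficient for any player $i$.

Call any pair with these properties *critical*. For fixed advice and fixed $t$, the family of critical pairs is determined by the history $\pi$ at checkpoint $t$. We have shown that success implies, outside an event of probability $e^{-\omega(\Lambda)}$, that some critical pair for some advice and checkpoint has an independent union.

**Step 3: Comparison with the hybrid graph.** Fix the advice and $t$. Let $(F,W)$ be critical, and put $S'=F\cup W$ and $R_i=S'\setminus U_i$. If an exposed edge lies inside $S'$, then $S'$ is independent in neither $G$ nor $H$. Otherwise, the independence of the players, (4) and non-deficiency give
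$$\mathbb P(S'\text{ independent in }G\mid\pi)\le\prod_ie^{-\Phi_i(R_i)}\le\prod_ie^{-q(|R_i|^2-\beta k^2)/2}.$$

By (3), $|P_i[R_i]|\le(|R_i|^2+\eta k^2)/(2Q)$. For $|R_i|<\eta\ell$, this follows by first enlarging $R_i$ to size $\lceil\eta\ell\rceil$. The last product is therefore at most
$$e^{O(\beta\Lambda)}\prod_i(1-p)^{|P_i[R_i]|}=e^{O(\beta\Lambda)}\,\mathbb P(S'\text{ independent in }H\mid\pi).$$

Given $\pi$, the unexposed pairs of $H$ are independent, each present with probability $p$. By the second property of critical pairs and (3), at least $(1-2\beta)r^2/2$ of them lie inside $W$. Hence
$$\begin{aligned}&\mathbb P(S'\text{ independent in }G\mid\pi)\\&\qquad\le e^{-pr^2/2+O(\beta\Lambda)}\;\mathbb P\big(H\text{ has no edge inside }F\text{ or between }F\text{ and }W\mid\pi\big).\end{aligned}$$

**Step 4: Summation.** Sum over the critical pairs and average over $\pi$. The probability that some critical pair has an independent union is at most
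$$e^{-pr^2/2+O(\beta\Lambda)}\,\mathbb E\,\mathsf N.$$
We always have $\mathsf N\le2^ke^{kL}=e^{O(\Lambda)}$. So Lemma 4 gives $\mathbb E\,\mathsf N\le e^{c^2\Lambda/2+O(\beta\Lambda)}$. Also $pr^2=((\kappa-1)^2+o(1))\Lambda$.

Summing over the $e^{O(\beta\Lambda)}$ advice strings and the $e^{o(\Lambda)}$ checkpoints, the success probability is at most
$$e^{-\omega(\Lambda)}+\exp\big(-(\mathcal E(\kappa,c)-O(\beta))\Lambda\big).$$
Taking $\beta$ small in terms of $\kappa$ and $\varepsilon$ proves the theorem. ∎

### A.6 Proof of Theorem 2

Fix a small $\xi\in(0,1-c)$, and split $V$ into two halves $V_1$ and $V_2$.

**Greedy phase.** We build an independent set $F\subseteq V_1$ of size $f=\lceil(1-c-\xi)\ell\rceil$. Split $V_1$ into $\lceil L^2\rceil$ nearly equal groups, and process them in order.

For each group, query the current set $F$. Let $Y$ consist of the first $w=\lceil1/(10p)\rceil$ vertices of the group with no neighbor in $F$. Query $Y$, and add to $F$ the vertices of $Y$ with no neighbor in $Y$. Stop when $|F|=f$.

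The pairs used in a round are independent of all earlier decisions. The number of eligible vertices in a group is binomial with mean at least $d^{\xi-o(1)}/p$. So, with probability $1-o(1)$, every round has enough of them.

By Markov's inequality for the number of edges in $Y$, each round offers at least $w/2$ new vertices with conditional probability at least $1/2$. Only $O(L)$ such rounds are needed. The phase thus succeeds with probability $1-o(1)$, using $O(L^2)$ queries.

The number of non-neighbors of $F$ in $V_2$ is binomial with mean $d^{c+\xi-o(1)}/p$. With one more query, and with probability $1-o(1)$, we can choose a set $X$ of $N=\lceil d^c\Lambda\rceil$ of them. Conditionally on these choices, $G[X]$ has the law of $G(N,p)$.

**Reading phase.** Put $\Delta=\lceil d^cL^3\rceil$. The probability that some $y$-subset of $X$ spans at least $\Delta y/2$ edges is at most
$$\Big[\frac{eN}y\Big(\frac{epy}\Delta\Big)^{\Delta/2}\Big]^y\le\Big[e\Big(\frac{2e}L\Big)^{\Delta/2}\Big]^y.$$
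The sum over $y\ge1$ is $o(1)$. So, with probability $1-o(1)$, every nonempty subgraph of $G[X]$ has a vertex of degree at most $\Delta$. Call this event $\mathcal D$.

Choose a prime $\rho\in(n,2n]$. For $t=0,\dots,\Delta$, multiply $\mathbf A_G$ by the vector whose entries are $v^t\bmod\rho$ for $v\in X$ and zero elsewhere. This takes $(\Delta+1)\lceil\log_2 2n\rceil$ queries.

The answers give each vertex its degree in $X$ and the first $\Delta$ power sums of its neighbors in $X$, modulo $\rho$. Newton's identities recover the neighbors of any vertex of degree at most $\Delta$. On $\mathcal D$, we can repeatedly remove such a vertex and subtract its contributions, which recovers $G[X]$.

The algorithm outputs the union of $F$ and a maximum independent set of $G[X]$. It makes $d^{c+o(1)}\ln n$ queries in total.

**Typical size.** Frieze (1990) proved that, if $Np\to\infty$ and $p\to0$, the independence number of $G(N,p)$ is $(2+o(1))\ln(Np)/p$ with probability $1-o(1)$. Here this equals $(2c+o(1))\ell$. The output therefore has size $(1+c-\xi+o(1))\ell$ with probability $1-o(1)$, which gives the first claim.

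**Large deviations.** Put $s=\lceil\kappa\ell\rceil-f$ and $a=\kappa-1+c+\xi$. Then $s=(a+o(1))\ell$ and $a>2c$. Let $\mathsf M$ count the independent $s$-sets in $G[X]$. Since $N/s\ge d^c$,
$$\mathbb E\,\mathsf M=\binom Ns(1-p)^{\binom s2}\ge\exp\big((ca-a^2/2-o(1))\Lambda\big).$$
For a fixed $s$-set $S_0\subseteq X$,
$$\begin{aligned}\mathbb E[\mathsf M\mid S_0\text{ independent}]&\le\sum_{i=0}^s\binom si\binom N{s-i}(1-p)^{\binom s2-\binom i2}\\&\le e^{o(\Lambda)}\max_i\exp\Big((s-i)\Big[cL-\frac{p(s+i)}2\Big]\Big)=e^{o(\Lambda)}.\end{aligned}$$
The second moment inequality now gives
$$\mathbb P(\mathsf M>0)\ge\frac{\mathbb E\,\mathsf M}{\mathbb E[\mathsf M\mid S_0\text{ independent}]}\ge\exp\big((ca-a^2/2-o(1))\Lambda\big).$$

The events $\{\mathsf M>0\}$ and $\mathcal D$ are both decreasing, so they are positively correlated by Harris's inequality. Finally, $ca-a^2/2=-\mathcal E(\kappa+\xi,c)$. Taking $\xi$ small gives the second claim. ∎

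### A.7 Proof of Theorem 3

Write $\mathcal E=\mathcal E(\kappa,c)$. For a fixed program and a fixed graph, let $\psi(I)$ be the probability that a run centered at $\mathbf 1_I$ returns an independent set of size at least $\kappa\ell$.

A run centered at $\mathbf 0$ is a randomized query algorithm. Theorem 1 therefore gives $\mathbb E_G\,\psi(\emptyset)\le e^{-(\mathcal E-\varepsilon/8)\Lambda}$. By Markov's inequality and a union bound, except with probability $e^{-\varepsilon\Lambda/4}$, every program satisfies
$$\psi(\emptyset)\le e^{-(\mathcal E-\varepsilon/2)\Lambda}.$$
By (1) and a first moment bound, every independent set has size at most $3\ell$, except with probability $e^{-\Lambda}$.

Fix a graph with both properties, and put $s=8\mathcal E/\varepsilon>1$. Hölder's inequality, applied to the likelihood ratio of the two Gaussian laws, gives for every program and every independent set $I$
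$$\psi(I)\le\psi(\emptyset)^{1-1/s}\exp\Big(\frac{(s-1)|I|}{2\sigma^2}\Big)\le e^{-(\mathcal E-3\varepsilon/4)\Lambda}.$$
The last step uses $|I|\le3\ell=o(\Lambda)$.

This bounds the conditional success probability of each run, however its program and center were selected. A union bound over $e^{(\mathcal E-\varepsilon)\Lambda}$ runs adds at most $e^{-\varepsilon\Lambda/4}$ to the exceptional probability. ∎

## B. Related Work

**1) Local and Low-Degree Barriers:** Gamarnik & Sudan (2017) showed that local algorithms are suboptimal on sparse random graphs, and Rahman & Virág (2017) proved that they stop at the greedy size to first order. Gamarnik (2023) applied this barrier to bounded-depth graph neural networks. Wein (2022) obtained the same threshold for low-degree polynomials, and Huang & Sellke (2025) strengthened low-degree hardness to rule out constant success probability.

These arguments rely on the stability of the algorithm under small changes of its input. Theorem 1 allows unstable updates and unlimited global computation, but it limits precision. The models are therefore incomparable, since a local algorithm may use messages of unbounded length.

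**2) Query Models:** Feige et al. (2020), Alweiss et al. (2021) and Csóka & Pongrácz (2023) study cliques in dense random graphs when each query reveals one pair. Gamarnik et al. (2025) prove sharp barriers for online algorithms. In those models the unread pairs remain independent, which fails for matrix-vector products.

The closest use of our query model is by Rashtchian et al. (2021), who prove lower bounds for detecting and finding planted structures. We take from them the idea of dividing the pairs among players to simulate linear queries. We are not aware of an earlier matrix-vector lower bound at the greedy threshold of sparse, unplanted random graphs.

**3) Differentiable Solvers:** The objective (2) and the restart mechanism studied in Section 4 are due to Alkhouri et al. (2025). Umar et al. (2026) show that simple algorithms can approach the greedy asymptotics very slowly as the degree grows. This is one reason not to read our bounds as predictions for small instances.

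**4) Origins of the Tools:** The restoration procedure is a weighted, randomized relative of the density-restoring partitions of Göös et al. (2017). It is also close in spirit to the decompositions into near-product measures of Eldan (2018) and Austin (2019). The additional property needed here is (7), which bounds the information spent inside every large vertex set.

Sampling a fingerprint to approximate neighbor counts follows Arora et al. (1999), and the counting in Lemma 4 is the method of Kleitman & Winston (1982). Stopping at a partial solution with few extensions recalls Jerrum (1992) and Gamarnik et al. (2025). The power-sum reconstruction in Theorem 2 follows Becker et al. (2011).
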